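\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Z{{\mathbb Z}}
\def\PP{{\mathcal P}}
\def\MM{{\mathcal M}}
\def\eps{\varepsilon}
\def\one{{\mathbf 1}}
\def\bt{{\mathbf t}}
\def\red{\operatorname{red}}
\def\blank{\operatorname{blank}}
\def\emb{\operatorname{emb}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{proof}[1][]{\noindent{\bf Proof#1:} }{\hspace*{\fill}$\square$\medskip\par}

\title{On the maximum of the assignment process\\ with $k$-wise independent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifshits and Tadevosian found the asymptotics of the expected maximal assignment for integrable i.i.d.\ entries whose tail quantile function is unbounded and slowly varying. We show that pairwise independence suffices for their formula. Under additional moment and regularity assumptions, we find the exact asymptotics of its worst-case error for $k$-wise independent entries, for every fixed $k\ge2$. For standard exponential entries the least possible expectation is $n\log n-(c_k+o(1))\,n\log\log n$, where $c_2=c_3=2$ and $c_k=1/\lfloor k/2\rfloor$ for $k\ge4$. Independent entries give $n\log n+O(n)$.
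\end{abstract}

\section{Introduction}

Let $X$ be a random variable with distribution $\PP$, and let $(X_{ij})$ be an $n\times n$ matrix whose entries all have this distribution. The \textit{assignment process} and its maximum are
\[
  S(\pi)=\sum_{i=1}^n X_{i\pi(i)},\qquad \MM_n=\max_\pi S(\pi),
\]
where $\pi$ runs over the permutations of $[n]=\{1,\dots,n\}$. The entries are \textit{$k$-wise independent} if any $k$ of them are jointly independent. We ask how accurately this property determines $\E\MM_n$.
\medskip

For independent standard Gaussian entries, Mordant and Segers \cite{MS} proved that $\E\MM_n\sim n\sqrt{2\log n}$; see also \cite{LTG}. Lifshits and Tadevosian \cite{LT} obtained a general formula in terms of the tail quantile function
\[
  g(p):=\inf\{r:\P(X\ge r)\le p\},\qquad 0<p<1.
\]
For independent integrable entries, with $g$ slowly varying and tending to infinity at zero, they showed that
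\begin{equation}\label{LT}
  \E\MM_n=n\,g(1/n)\,(1+o(1)),\qquad\textrm{as } n\to\infty.
\end{equation}
They also showed that the maximum $M_n$ of one row satisfies $\E M_n\sim g(1/n)$. Moskalenko \cite{Mos} extended \eqref{LT} to rectangular matrices and added a law of large numbers and, for tails of exponential type, large deviation bounds. Lifshits and Mordant \cite{LM} treated one particular dependent model, the multinomial matrix. These works obtain their lower bounds from the greedy method, in which the rows successively take their largest available entries.

The closest work on limited independence that we know is that of Alon and Nussboim \cite{AN} on unweighted random graphs with an even number $N$ of vertices. They showed that $4$-wise independence yields a perfect matching with high probability at edge density $\log^2N/\sqrt N$, that $4\log N$-wise independence does so at density $\log^2N/N$, and that pairwise independence may fail to do so at density $1/2$. Our question concerns fixed $k$ and densities close to $1/n$.
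\medskip

The first result is that \eqref{LT} needs very little independence.

\begin{thm}\label{t:first}
Assume that $\E|X|<\infty$ and that $g$ is slowly varying at zero with $g(0+)=\infty$. Then \eqref{LT} holds uniformly over all matrices with pairwise independent entries of distribution $\PP$.
\end{thm}

Some independence is necessary, since $\E\MM_n=n\,\E X$ when all entries coincide. The greedy method cannot prove Theorem \ref{t:first}, because it may collect only half of the maximum (Proposition \ref{p:greedy}).

The main result determines how far the error term can be improved. Let $V_k(n)$ be the infimum of $\E\MM_n$ over all matrices with $k$-wise independent entries of distribution $\PP$, and put
\[
  \beta_2=\beta_3:=\tfrac12,\qquad \beta_k:=\lfloor k/2\rfloor\quad\textrm{for } k\ge4.
\]

\begin{thm}\label{t:main}
Assume that

1) All moments of $X$ are finite.

2) The function $\varphi(t):=g(e^{-t})$ is positive and continuously differentiable for large $t$, and $\eps(t):=\varphi'(t)/\varphi(t)$ is regularly varying at infinity, with $\eps(t)\to0$ and $\liminf_{t\to\infty}t\,\eps(t)>0$.
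\medskip

Let $\eps_n:=\eps(\log n)$. Then for every fixed $k\ge2$
\begin{equation}\label{main}
  V_k(n)=n\,g(1/n)\left(1-\frac{1+o(1)}{\beta_k}\,\eps_n\log\frac1{\eps_n}\right),
  \qquad\textrm{as } n\to\infty.
\end{equation}
\end{thm}

The assumptions hold for the Gaussian, exponential, Gumbel, Laplace, Weibull and lognormal distributions. Under these assumptions the relative error in \eqref{LT} is $O(\eps_n)$ for independent entries. The same accuracy holds for a row maximum as soon as the entries are pairwise independent (Proposition \ref{p:rows}). By Theorem \ref{t:main}, no fixed order of independence guarantees this accuracy for the assignment maximum.

Section \ref{s:rows} deals with row maxima and the greedy method. In Section \ref{s:lower} we prove Theorem \ref{t:first} and the lower bound in \eqref{main}. Section \ref{s:upper}, the main part of the paper, constructs matrices attaining this bound. Section \ref{s:ex} specializes the result to standard distributions.

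\section{Row maxima and the greedy method}\label{s:rows}

We may always write $X_{ij}=g(U_{ij})$ with $U_{ij}$ uniform on $(0,1)$. If the atoms of $\PP$ are split by independent auxiliary variables, then the $U_{ij}$ inherit $k$-wise independence from the $X_{ij}$. Put $h_n:=g(1/n)$. Whatever the dependence,
\begin{equation}\label{trivial}
  \frac{\E\MM_n}{n}\le h_n+n\,\E(X-h_n)^+=n\int_0^{1/n}g(p)\,dp,
\end{equation}
and the same bound holds for the expected maximum of any row. For slowly varying $g$, the right-hand side is $h_n(1+o(1))$ by Karamata's theorem \cite{BGT}. This is the upper bound in Theorem \ref{t:first}.

We record some consequences of assumption 2) of Theorem \ref{t:main}. Since $\eps(t)\ge c/t$ for some $c>0$ and all large $t$, we have, for large $n$ and each fixed $\gamma\in(0,1)$,
\begin{equation}\label{far}
  \eps_n\ge \frac{c}{\log n},\qquad h_n\ge(\log n)^{c/2},\qquad
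  g(n^{\gamma}/n)\le(1-\gamma)^c\,h_n.
\end{equation}
By the uniform convergence theorem \cite{BGT}, $\eps(t)=O(\eps_n)$ for $\frac12\log n\le t\le\log n$, and
\begin{equation}\label{near}
  g(d/n)=h_n\big(1-(1+o(1))\,\eps_n\log d\big)
  \qquad\textrm{uniformly in } 1\le d\le\eps_n^{-3}.
\end{equation}

\begin{prop}\label{p:rows}
Under the assumptions of Theorem \ref{t:main},
\begin{equation}\label{top}
  n\,\E(X-h_n)^+=O(h_n\eps_n).
\end{equation}
The maximum $M_n$ of $n$ pairwise independent copies of $X$ satisfies $\E M_n=h_n(1+O(\eps_n))$. For independent entries, $\E\MM_n=nh_n(1+O(\eps_n))$.
\end{prop}

\begin{proof}
For large $n$ and all $s\ge0$, Potter's bound \cite{BGT} gives $\eps(\log n+s)\le2(1+s)\eps_n$, while $\varphi(\log n+s)\le h_ne^{s/2}$. Since
\[
  n\,\E(X-h_n)^+=\int_0^\infty\varphi'(\log n+s)\,e^{-s}\,ds,
\]
we get \eqref{top}. Both upper bounds now follow from \eqref{trivial}.

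Write $M_n=g(U)$, where $U$ is the least of $n$ pairwise independent uniform variables. Chebyshev's inequality, applied to the number of these variables below $e^s/n$, gives $\P(U>e^s/n)\le e^{-s}$. On the event $\{U>n^{-1/2}\}$ we bound $M_n$ from below by one entry and use the Cauchy--Schwarz inequality. This yields
\[
  \E(h_n-M_n)^+\le\int_0^{\frac12\log n}\varphi'(\log n-s)\,e^{-s}\,ds
  +\frac{h_n}{n^{1/2}}+\frac{(\E X^2)^{1/2}}{n^{1/4}}=O(h_n\eps_n).
\]

For independent entries, the greedy method gives $\E\MM_n\ge\sum_{i\le n}\E M_i$, see \cite{LT}. If $\sqrt n\le i\le n$, then $\E M_i\ge h_n\big(1-C\eps_n(1+\log(n/i))\big)$. The other terms are at least $-\E|X|$. It remains to note that $\sum_{i\le n}\log(n/i)\le n$.
\end{proof}

\begin{prop}\label{p:greedy}
Let $\PP$ be continuous and satisfy the assumptions of Theorem \ref{t:first}. There are matrices with pairwise independent entries of distribution $\PP$ for which the greedy permutation $\pi^*$ satisfies $\E S(\pi^*)=(\frac12+o(1))\,nh_n$.
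\end{prop}

\begin{proof}
We generate the rows in turn. Before row $i$, the greedy method has used $i-1$ columns. List the used columns in random order, then the free ones in random order, and close the list into a circle. Draw a new i.i.d.\ sample of size $n$ and write it around the circle in decreasing order, from a uniformly chosen starting point.

Given the previous rows, each entry of row $i$ is a uniformly chosen member of the sample, so it has distribution $\PP$. Hence two entries from different rows are independent. The arrangement of the sample in a row is independent of its values and, by symmetry of the columns, uniform. So each row is i.i.d.

With probability $(n-i+1)/n$ the starting column is free, and the greedy method gets the largest member of the sample. Otherwise it gets the member of rank $2,\dots,i$, each with probability $1/n$. These cases contribute at most $\E|X|$ in absolute value. Thus $\E S(\pi^*)=\frac{n+1}2\,\E M_n+O(n)$, and $\E M_n\sim h_n$ by \cite{LT}.
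\end{proof}

\section{Lower bound}\label{s:lower}

Given $1\le d\le D\le n/4$, we call the cell $(i,j)$
\[
  \textit{red}\ \textrm{ if } U_{ij}\le\frac dn,\qquad
  \textit{blue}\ \textrm{ if } \frac dn<U_{ij}\le\frac{d+D}n,\qquad
  \textit{blank}\ \textrm{ otherwise.}
\]
We will build a nearly doubly stochastic matrix carried mostly by red cells. Define the defect of a matrix $x$ by
\[
  \Delta(x):=\sum_i\Big|\sum_jx_{ij}-1\Big|+\sum_j\Big|\sum_ix_{ij}-1\Big|.
\]
The next lemma is a variant of the rounding procedure of Altschuler, Weed and Rigollet \cite{AWR}.

\begin{lem}\label{l:round}
Let $x$ be a random nonnegative matrix with $x_{ij}=0$ whenever $X_{ij}<0$. Suppose that $\E\Delta(x)\le\delta n$, where $0<\delta<1$. Then for every $H\ge0$
\[
  \E\MM_n\ge\E\sum_{i,j}x_{ij}\min(X_{ij},H)-5\delta nH-\frac n\delta\,\E(X^--H)^+.
\]
\end{lem}

\begin{proof}
Scale each row with sum above $1$ down to sum $1$, do the same for the columns, and multiply the result by $1-\delta$. We obtain a matrix $0\le y\le x$ with $\sum(x_{ij}-y_{ij})\le\Delta(x)+\delta n$. The deficits $u_i=1-\sum_jy_{ij}$ and $v_j=1-\sum_iy_{ij}$ lie in $[\delta,1]$. Their common sum $s$ satisfies $\delta n\le s\le2\Delta(x)+\delta n$.

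The matrix $(y_{ij}+u_iv_j/s)$ is doubly stochastic, hence a mixture of permutation matrices. Since $u_iv_j/s\le1/(\delta n)$ and $X_{ij}\ge-H-(X_{ij}^--H)^+$,
\[
  \MM_n\ge\sum_{i,j}x_{ij}\min(X_{ij},H)-H(\Delta(x)+\delta n)-Hs
  -\frac1{\delta n}\sum_{i,j}(X_{ij}^--H)^+.
\]
Now take expectations.
\end{proof}

\subsection{Pairwise independence}

Put
\[
  A_{ij}:=d^{-1}\one\{(i,j)\textrm{ is red}\},\qquad
  r_i:=\sum_jA_{ij}-1,\qquad c_j:=\sum_iA_{ij}-1.
\]
Pairwise independence gives $\E r_i^2\le1/d$ and $\E c_j^2\le1/d$, so $\E\Delta(A)\le2n/\sqrt d$. If $d>4$ and $H:=g(d/n)\ge0$, then Lemma \ref{l:round} yields
\begin{equation}\label{low2}
  \frac{\E\MM_n}n\ge H\Big(1-\frac{10}{\sqrt d}\Big)-\sqrt d\;\E(X^--H)^+.
\end{equation}
Under the assumptions of Theorem \ref{t:first} and for fixed $d$, the last term is bounded and $H\sim h_n\to\infty$. Letting $n\to\infty$ and then $d\to\infty$ completes the proof of Theorem \ref{t:first}.

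Under the assumptions of Theorem \ref{t:main}, the moment condition and \eqref{far} show that
\begin{equation}\label{left}
  \E(X^--H)^+=o(\eps_n^2)\qquad\textrm{whenever } H\sim h_n.
\end{equation}
Taking $d=\eps_n^{-2}$ in \eqref{low2} and using \eqref{near}, we get the lower bound in \eqref{main} for $k=2,3$.

\subsection{Independence of order four and higher}

From $k=4$ on, the typical fluctuations of $r_i$ and $c_j$ can be compensated on blue cells. Only the rare lines with too many red cells remain an obstacle.

\begin{prop}\label{p:low}
Under the assumptions of Theorem \ref{t:main}, the lower bound in \eqref{main} holds for every $k\ge4$.
\end{prop}

\begin{proof}
Let $\ell=\lfloor k/2\rfloor$ and fix $\eta\in(0,1)$. Constants may depend on $k$ and $\eta$. Put $B_{ij}:=D^{-1}\one\{(i,j)\textrm{ is blue}\}$, $R_i:=\sum_jB_{ij}-1$, and
\[
  z_{ij}:=(1-\eta)A_{ij}+B_{ij}\big(\eta-(1-\eta)(r_i+c_j)\big).
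\]
Then
\[
  \sum_jz_{ij}-1=R_i\big(\eta-(1-\eta)r_i\big)-(1-\eta)\sum_jB_{ij}c_j.
\]
As $\E R_i^2\le1/D$, the first term has mean absolute value at most $2D^{-1/2}$. The second moment of $\sum_jB_{ij}c_j$ involves at most four cells at a time, so it may be computed for independent cells. In that case the summands are independent, with mean $-n^{-2}$ and second moment at most $2/(nD)$. Thus $\E(\sum_jB_{ij}c_j)^2\le3/D$. The columns are treated in the same way, and so $\E\Delta(z)\le CnD^{-1/2}$.

The negative entries of $z$ satisfy
\[
  z_{ij}^-\le B_{ij}\big((r_i-\eta/2)^++(c_j-\eta/2)^+\big).
\]
The number of red cells in a row has the moments of a binomial variable up to order $2\ell$, whence $\E r_i^{2\ell}\le Cd^{-\ell}$. Therefore
\[
  \E\sum_jB_{ij}(r_i-\eta/2)^+\le(2/\eta)^{2\ell-1}\,\E r_i^{2\ell}+\E|R_ir_i|
  \le Cd^{-\ell}+D^{-1/2},
\]
and likewise for the columns. Hence $x_{ij}:=z_{ij}^+$ satisfies $\E\Delta(x)\le\delta n$ with $\delta=C(d^{-\ell}+D^{-1/2})$.

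Choose $d=\eps_n^{-1/\ell}$, $D=\eps_n^{-2}$ and $H=g(d/n)$, so that $\delta=2C\eps_n$. The matrix $x$ vanishes on blank cells. Its expected mass is at least $(1-\delta)n$, of which exactly $(1-\eta)n$ lies on red cells. By Lemma \ref{l:round}, \eqref{left} and \eqref{near},
\begin{align*}
  \frac{\E\MM_n}n&\ge(1-\eta)\,g(d/n)+\eta\,g(2D/n)-O(h_n\eps_n)\\
  &=h_n\Big(1-\Big(\frac{1-\eta}\ell+2\eta+o(1)\Big)\eps_n\log\frac1{\eps_n}\Big).
\end{align*}
Let $\eta\searrow0$.
\end{proof}

\section{Upper bound}\label{s:upper}

For even $k$ we have $V_k(n)\le V_{k+1}(n)$ and $\beta_k=\beta_{k+1}$. So in this section $k\ge3$ is odd. Let $\red(\pi)$ and $\blank(\pi)$ be the numbers of red and blank cells among $(i,\pi(i))$. We will construct a colouring in which a permutation cannot use many red cells without also using blank ones.

\begin{prop}\label{p:col}
There is $\gamma=\gamma(k)\in(0,1)$ with the following property. For every $\eta\in(0,1)$ there are $C$ and $d_0$ such that, for large $n$, $D=n^\gamma$ and every integer $d\in[d_0,D]$, there is a random colouring of the $n\times n$ cells for which

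1) the colours are $k$-wise independent, and each cell is red with probability $d/n$, blue with probability $D/n$ and blank otherwise;

2) with probability $1-o(1)$, uniformly in $d$,
\begin{equation}\label{key}
  \red(\pi)\le\eta n+Cd^{\beta_k}\blank(\pi)\qquad\textrm{for all } \pi.
\end{equation}
\end{prop}

\begin{proof}[ of the upper bound in \eqref{main}]
Fix $\eta$ and take $d=\lceil\eps_n^{-(1-\eta)/\beta_k}\rceil$. By \eqref{far}, $d\in[d_0,D]$ for large $n$. Given the colouring, choose the $U_{ij}$ independently and uniformly in the intervals corresponding to their colours. The entries $X_{ij}=g(U_{ij})$ are then $k$-wise independent with distribution $\PP$. For every $\pi$,
\begin{align*}
  S(\pi)\le{}&\sum_{i,j}(X_{ij}-h_n)^++n\,g(d/n)\\
  &+\big(h_n-g(d/n)\big)\red(\pi)-\big(g(d/n)-g(D/n)\big)\blank(\pi).
\end{align*}
By \eqref{near}, $d^{\beta_k}(h_n-g(d/n))=o(h_n)$. By \eqref{far} and \eqref{near}, $g(d/n)-g(D/n)$ exceeds a fixed positive multiple of $h_n$. Hence for large $n$ the second line is at most $\eta n(h_n-g(d/n))$ on the event \eqref{key}. It is always at most $n(h_n-g(d/n))$. Using \eqref{top} and \eqref{near}, we obtain
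\begin{align*}
  \frac{\E\MM_n}n&\le h_n+O(h_n\eps_n)-(1-\eta-o(1))\big(h_n-g(d/n)\big)\\
  &=h_n\Big(1-\frac{(1-\eta)^2+o(1)}{\beta_k}\,\eps_n\log\frac1{\eps_n}\Big).
\end{align*}
Let $\eta\searrow0$.
\end{proof}

It remains to prove Proposition \ref{p:col}. We give the rows and columns labels in $[L]$, where $L=O(d^{\beta_k})$. Passing from a row to a column through a blue cell preserves the label. For most rows, passing through a red cell raises it by one. Along a permutation these increments nearly cancel, and a blank cell can cancel at most $L$ of them. The work lies in making the labels invisible to any $k$ cells. Below, positive constants $c,C$ may depend on $k$ and $\eta$, while $C_k$ depends on $k$ only.

\subsection{Labels}

A row will be described by a triple $(a,b,Y)$. Here $a$ is its own label, $Y$ is its number of red cells, and $b$ is the label of the columns containing them. We write $(Y)_r=Y(Y-1)\cdots(Y-r+1)$.

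\begin{lem}\label{l:labels}
For every $\eta\in(0,1)$ and every large integer $d$ there are $L\le Cd^{\beta_k}$ and a random triple $(a,b,Y)\in[L]^2\times\Z_+$ such that $\rho_y:=\P(a=y)\ge c/L$ for all $y\in[L]$, $\E Y^{2k}\le Cd^{2k}$, and
\begin{equation}\label{drift}
  \E\big[(a+1-b)^+;\,Y>0\big]\le\eta.
\end{equation}
Moreover, if $k=3$, then
\begin{equation}\label{mom3}
  \E(Y)_r=d^r\quad(0\le r\le3),\qquad \E[Y;\,b=y]=d\rho_y\quad(y\in[L]),
\end{equation}
and if $k\ge5$, then
\begin{equation}\label{momk}
  \E[(Y)_r;\,a=y]=\E[(Y)_r;\,b=y]=d^r\rho_y\qquad(0\le r\le k,\ y\in[L]).
\end{equation}
\end{lem}

\begin{proof}
Let $\Pi$ be the Poisson distribution with mean $d$.

\textit{The case $k=3$.} Put $w=\lceil\sqrt{d/\eta}\,\rceil$ and $L=2w+1$, and let $\psi(y)$ be the point of $[L]$ nearest to $d+w+1-y$. Take $Y\sim\Pi$, $a=\psi(Y)$ and $b=\psi(Y-1)$. Then $b-a\in\{0,1\}$, and $b-a=1$ when $|Y-d|<w$. So \eqref{drift} follows from Chebyshev's inequality. The identity $\E[Yf(Y-1)]=d\,\E f(Y)$ gives \eqref{mom3}, and Stirling's formula gives $\rho_y\ge c/\sqrt d$.

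\textit{The case $k=2\ell+1\ge5$.} It suffices to treat small $\eta$ and to obtain $C_k\eta$ in place of $\eta$ in \eqref{drift}. For signed measures on $\Z_+$, write $\mu\equiv\mu'$ if their moments of orders $0,\dots,k$ agree.

Let $u=\lceil1/\eta\rceil d$, and let $p_0,\dots,p_k$ be the Lagrange basis polynomials for the nodes $0,\dots,k$. Define a signed measure $\nu$ on $\{0,u,\dots,ku\}$ by
\[
  \nu(\{ju\})=\int p_j(y/u)\,\Pi(dy).
\]
Then $\nu\equiv\Pi$. We have $p_j(0)=0$ for $j\ge1$, and $\int(y/u)^r\,\Pi(dy)\le C_k\eta$ for $1\le r\le k$. Hence
\begin{equation}\label{nu}
  |\nu|(\{y>0\})\le C_k\eta.
\end{equation}
For small $\eta$, the negative part $\nu^-$ is therefore supported on $\{u,\dots,ku\}$ and has mass at most $1$.

We next absorb $\nu^-$ into a multiple of $\Pi$. Put $\xi(y)=(y-d)/\sqrt d$, so that $0\le\xi\le C\sqrt d$ on the support of $\nu^-$. Let
\[
  \theta=d^{-k/2}\int\xi^k\,d\nu^-\in[0,C],\qquad \mu=\nu^-+\theta\delta_0.
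\]
Since $k$ is odd, $\int\xi^k\,d\mu=0$. Thus $|\int\xi^r\,d\mu|\le Cd^\ell$ for all $0\le r\le k$. By the central limit theorem, the matrix $\big(\int_{|\xi|\le1}\xi^{r+s}\,d\Pi\big)_{0\le r,s\le k}$ has a positive definite limit as $d\to\infty$. So for large $d$ there is a polynomial $q$ of degree at most $k$, with coefficients $O(d^\ell)$, such that $q(\xi)\one\{|\xi|\le1\}\,\Pi\equiv\mu$. Choose a positive integer $w\le Cd^\ell$ with $\eta w\ge\max_{[-1,1]}|q|$. The measure
\[
  \sigma:=\big(\eta w-q(\xi)\one\{|\xi|\le1\}\big)\Pi+\theta\delta_0
\]
is nonnegative and satisfies
\begin{equation}\label{sigma}
  \sigma+\nu^-\equiv\eta w\,\Pi,\qquad \sigma+\nu^+\equiv(\eta w+1)\,\Pi.
\end{equation}
In particular, its mass is at most $\eta w$.

Let $L=2w$, and let the law of $(a,b,Y)$ be proportional to
\[
  \sum_{y=1}^w\Big(\sum_{z=y}^{y+w-1}\delta_{(z,z+1)}\otimes\Pi
  +\delta_{(y+w,y)}\otimes\nu^++\delta_{(y,y+w)}\otimes\nu^-\Big)
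  +\sum_{z=1}^{2w}\delta_{(z,z)}\otimes\sigma.
\]
Put $\kappa_z=\min(z,2w+1-z)$. For $z\le w$, the restrictions of this measure to $\{a=z\}$ and $\{b=z\}$ have the $Y$-marginals
\[
  \kappa_z\Pi+\nu^-+\sigma\qquad\textrm{and}\qquad(\kappa_z-1)\Pi+\nu^++\sigma,
\]
respectively. For $z>w$ the two expressions change places. By \eqref{sigma}, both are equivalent to $(\kappa_z+\eta w)\Pi$. The total mass is therefore $W=w(w+1)+2\eta w^2$, and \eqref{momk} holds with $\rho_z=(\kappa_z+\eta w)/W\ge\eta/(4w)$.

Only the terms with $\nu^+$ and $\sigma$ contribute to \eqref{drift}. By \eqref{nu}, their contribution is at most
\[
  \frac{w(w+1)\,C_k\eta+2w\cdot\eta w}{W}\le(C_k+2)\,\eta.
\]
Finally, $\E Y^{2k}\le Cd^{2k}$, because $\sigma\le2\eta w\Pi+\theta\delta_0$ and $\nu^\pm$ are supported on $[0,ku]$.
\end{proof}

\subsection{A graph with almost correct tree counts}

We regard a colouring as a bipartite graph on rows and columns, with red and blue edges. Blank cells are non-edges. A graph has \textit{size} $m$ if it has $m$ rows and $m$ columns. It is \textit{thin} if it has no cycle of length at most $k$. Isomorphisms and embeddings preserve sides and colours, and copies need not be induced.

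A \textit{pattern} is a connected graph with between $1$ and $k$ edges, up to isomorphism. Let $t_F(G)$ be the number of copies of $F$ in $G$. Let $\bt(G)$ be the vector $(t_T(G))_T$ indexed by the tree patterns. Its dimension depends only on $k$. For a tree pattern with $r$ red and $s$ blue edges, put
\[
  \tau_T:=d^rD^s/|\mathrm{Aut}(T)|,\qquad \tau:=(\tau_T)_T.
\]

We write $O^*(x)$ for a quantity bounded in norm by $D^Kx$ for large $n$, where $K$ depends only on $k$. For instance, $L=O^*(1)$ and $\tau=O^*(1)$. Only finitely many exponents $K$ occur below. We choose $\gamma=\gamma(k)$ so small that $D^K\le n^{1/(100k)}$ for all of them. From now on,
\[
  m:=n-\lceil n^{0.9}\rceil.
\]

\begin{lem}\label{l:graph}
For large $n$ there is a thin graph $G_*$ of size $m$ such that $|\bt(G_*)-m\tau|\le n^{0.6}$ and every permutation $\pi$ of $[m]$ satisfies
\[
  \red(\pi)\le3\eta m+L\blank(\pi).
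\]
\end{lem}

\begin{proof}
Give the columns labels $\lambda(j)\in[L]$ so that each label $y$ occurs $m\rho_y$ times, up to an error of at most $1$. Give the rows independent copies $(a_i,b_i,Y_i)$ of the triple from Lemma \ref{l:labels}. Row $i$ sends $Y_i$ red edges to columns of label $b_i$. It also sends an independent Poisson number, with mean $D$, of blue edges to columns of label $a_i$. All endpoints are chosen independently and uniformly among the permitted columns. This produces a multigraph $G$ with independent rows.

\textit{Expected tree counts.} Let $T$ be a tree pattern whose row $i$ has $r(i)$ red and $s(i)$ blue edges. Attach independent labels $y_j$ with distribution $\rho$ to the columns of $T$, and put
\[
  w_i:=D^{s(i)}\,\E_{a,b,Y}\bigg[(Y)_{r(i)}
  \prod_{j:\,ij\textrm{ red}}\frac{\one\{b=y_j\}}{\rho_{y_j}}
  \prod_{j:\,ij\textrm{ blue}}\frac{\one\{a=y_j\}}{\rho_{y_j}}\bigg].
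\]
A tree has one more vertex than edges, and label $y$ occurs $m\rho_y(1+O(L/m))$ times. Summing over the labels of the image columns, we see that the expected number of embeddings of $T$ in $G$ is
\[
  m\,(1+O(L/m))\;\E_y\prod_iw_i.
\]
Averaging $w_i$ over one label $y_j$ deletes the corresponding factor in its definition. Root $T$ at a row of largest degree, and consider a non-root row $i$ farthest from the root. Its children are leaves. After averaging over their labels, $w_i$ becomes
\[
  D^{s(i)}\,\E[(Y)_{r(i)};\,b=y]/\rho_y\qquad\textrm{or}\qquad
  D^{s(i)}\,\E[(Y)_{r(i)};\,a=y]/\rho_y,
\]
according to whether the edge to its parent is red or blue. Here $y$ is the label of the parent. For $k\ge5$, this equals $d^{r(i)}D^{s(i)}$ by \eqref{momk}. For $k=3$, every non-root row has degree one, and the same follows from \eqref{mom3} and the definition of $\rho$. Remove row $i$ and its children, and repeat. At the end, the root $i_0$ contributes $D^{s(i_0)}\E(Y)_{r(i_0)}=d^{r(i_0)}D^{s(i_0)}$. Thus $\E\bt(G)=m\tau+O^*(1)$.

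\textit{Fluctuations and cycles.} An edge hits a given column with probability at most $CL/m$. Hence a connected multigraph with $v$ vertices and $e\le2k$ edges has $O^*(m^{v-e})$ copies in $G$ on average. Counts of copies on disjoint sets of rows are independent, and two copies with a common row have a connected union. So $\operatorname{Var}t_T(G)=O^*(m)$.

Let $G'$ be obtained from $G$ by deleting all edges on cycles of length at most $k$, including all parallel edges. A destroyed copy of $T$, together with a short cycle meeting it, is connected and has $v\le e\le2k$. So $O^*(1)$ copies are destroyed on average. Consequently $\E|\bt(G')-m\tau|=O^*(\sqrt m)$, and $|\bt(G')-m\tau|\le n^{0.6}$ with probability $1-o(1)$.

\textit{Permutations.} The sum $\Sigma=\sum_i(\lambda(\pi(i))-a_i)$ does not depend on $\pi$, and $\E|\Sigma|\le L^2+L\sqrt m$. Its $i$-th term is $0$ for a blue cell of $G'$ and at least $-L$ for a blank cell. For a red cell we have $Y_i>0$, and the term is $b_i-a_i\ge1-(a_i+1-b_i)^+$. Therefore, for all $\pi$,
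\[
  \red(\pi)-L\blank(\pi)\le|\Sigma|+\sum_i(a_i+1-b_i)^+\one\{Y_i>0\}.
\]
By \eqref{drift}, the right-hand side has mean at most $\frac32\eta m$ for large $n$. It is thus at most $3\eta m$ with probability at least $1/2$. Some realization of $G'$ has both required properties.
\end{proof}

\subsection{Exact independence}

We now complete $G_*$ to a graph having exactly the same pattern counts as a given typical independent colouring. The next lemma explains why this is enough. Its reduction to connected subgraphs goes back to Whitney \cite{Wh}.

\begin{lem}\label{l:whitney}
Suppose that two graphs of size $n$ contain the same number of copies of every pattern. After independent uniform permutations of rows and columns, the colours of any $k$ given cells have the same joint distribution in both graphs.
\end{lem}

\begin{proof}
Let $F$ have at most $k$ edges and no isolated vertices. We claim that its number of embeddings $\emb(F)$ is the same in both graphs. For connected $F$ this is the assumption. Otherwise write $F=F_1\sqcup F_2$. The product $\emb(F_1)\emb(F_2)$ equals $\emb(F)$ plus a sum of terms $\emb(F')$, where $F'$ runs over the ways to glue $F_1$ and $F_2$ along at least one vertex, with consistent colours. Each $F'$ has at most $k$ edges and fewer components than $F$. The claim follows by induction.

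After the permutations, the probability that given cells carry given non-blank colours is $\emb(F)/((n)_p(n)_q)$, where $F$ is the graph they form and $p,q$ are its numbers of rows and columns. Events involving blank cells follow by inclusion--exclusion.
\end{proof}

For $N\ge4D$, let $G(N)$ be the graph of size $N$ whose cells are independently red with probability $d/N$ and blue with probability $D/N$. The expected number of its connected subgraphs that have at most $2k$ edges and contain a cycle is $O^*(1)$. Moreover,
\begin{equation}\label{GN}
  \E\bt(G(N))=N\tau+O^*(1),\qquad \E|\bt(G(N))-\E\bt(G(N))|^4=O^*(N^2).
\end{equation}
These bounds are uniform in $N$. To check the last one, expand it over quadruples of possible copies. A term vanishes unless each copy shares a cell with another one. In that case the union has at most two components. If it has $e$ cells, then it has at most $e+2$ vertices, and the term is at most $16(D/N)^e$ in absolute value.

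The next lemma shows that small thin graphs can move the tree counts in any direction. It is a sparse, quantitative analogue of the independence of connected subgraph densities proved by Erd\H os, Lov\'asz and Spencer \cite{ELS}.

\begin{lem}\label{l:ball}
There is an integer $N=O^*(1)$ such that the convex hull of the vectors $\bt(G)$, over all thin graphs $G$ of size $N$, contains the unit ball centred at $N\tau$.
\end{lem}

\begin{proof}
Fix a unit vector $v$ and put $Z=\langle v,\bt(G(N))-\E\bt(G(N))\rangle$. Choose a tree pattern $T$ maximizing $|v_T|D^{(k+1)e(T)}$, where $e(T)$ is the number of edges, and write $e=e(T)$. Then $|v_T|\ge cD^{-k(k+1)}$, and $|v_{T'}|\le D^{-k-1}|v_T|$ whenever $e(T')>e$.

For each possible copy $\Gamma$ of $T$, define
\[
  \zeta_\Gamma=\prod_{f\in\Gamma}\left(
  \frac{\one\{f\textrm{ has its colour in }\Gamma\}}{\P(f\textrm{ has its colour in }\Gamma)}
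  -\frac{\one\{f\textrm{ is blank}\}}{\P(f\textrm{ is blank})}\right),
\]
where $f$ runs over the cells of $\Gamma$. The factors are independent and centred. For a possible copy $\Gamma'$ of any tree pattern, $\E[\zeta_\Gamma\one\{\Gamma'\subset G(N)\}]$ vanishes unless $\Gamma'\supset\Gamma$ as coloured graphs. In that case it is the probability that the additional edges are present. A tree extending $\Gamma$ by $j$ edges has $j$ additional vertices, so these extensions contribute $O(D^j)$ in total. It follows that
\[
  \E Z\zeta_\Gamma=v_T\,(1+O(1/D)).
\]
The sum $\chi=\sum_\Gamma\zeta_\Gamma$ has order $N^{e+1}$ terms. Terms on different sets of cells are orthogonal, and $\E\zeta_\Gamma^2\le(2N)^e$. Hence $\E\chi^2\le CN^{2e+1}$, and
\[
  \E Z^2\ge(\E Z\chi)^2/\E\chi^2\ge c\,v_T^2N.
\]
By H\"older's inequality and \eqref{GN},
\[
  \E Z^+=\tfrac12\E|Z|\ge\tfrac12(\E Z^2)^{3/2}(\E Z^4)^{-1/2}\ge D^{-K}\sqrt N
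\]
for some $K=K(k)$.

Let $G'$ be $G(N)$ with all edges on cycles of length at most $k$ deleted. On average this destroys $O^*(1)$ copies of tree patterns. Increasing $K$ if necessary, we get
\[
  \E\langle v,\bt(G')-N\tau\rangle^+\ge D^{-K}\sqrt N-D^K\ge1
  \qquad\textrm{for } N=\lceil D^{4K+2}\rceil.
\]
So for every unit vector $v$ some thin graph $G$ of size $N$ has $\langle v,\bt(G)-N\tau\rangle\ge1$. The separation theorem finishes the proof.
\end{proof}

\begin{proof}[ of Proposition \ref{p:col}]
Sample $G_0=G(n)$, and let $G_1$ be the union of all copies of non-tree patterns in $G_0$. It has $O^*(1)$ edges on average. By Markov's inequality and \eqref{GN}, with probability $1-o(1)$,
\begin{equation}\label{good}
  G_1\textrm{ has at most } n^{1/(2k)}\textrm{ edges}
  \qquad\textrm{and}\qquad|\bt(G_0)-n\tau|\le n^{0.6}.
\end{equation}
If \eqref{good} fails, we keep $G_0$. If it holds, we replace $G_0$ by a disjoint union
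\[
  G_*\sqcup G_1\sqcup G_2\sqcup G_3,
\]
padded with isolated vertices. Here $G_*$ comes from Lemma \ref{l:graph}, and $G_2$, $G_3$ are thin graphs defined below. The counts of non-tree patterns in this union agree with those in $G_0$ by the definition of $G_1$. Note also that $\bt(G_1)=O(n^{1/2})$.

Let $Q=(t_T(T'))_{T,T'}$, where both indices run over tree patterns. A forest with $y_{T'}$ components of each type $T'$ has count vector $Qy$. The matrix $Q$ depends only on $k$. When the patterns are ordered by their numbers of edges, it is triangular with unit diagonal, so $Q^{-1}$ has integer entries. Let $\one$ be the all-ones vector.

\textit{The graph $G_2$.} Take $N$ from Lemma \ref{l:ball}, and put
\[
  s=\big\lfloor(n-m-n^{0.8})/N\big\rfloor,\qquad
  \omega=(n-m)\tau-n^{0.7}Q\one.
\]
Then $\omega-sN\tau=O^*(n^{0.8})$ and $s\ge n^{0.9}/(2N)$, so $|\omega/s-N\tau|\le1$ for large $n$. By Lemma \ref{l:ball} and Carath\'eodory's theorem, $\omega/s$ is a convex combination, with weights $\alpha_i$, of the count vectors of at most $C_k$ thin graphs of size $N$. Let $G_2$ be the disjoint union of these graphs, the $i$-th taken $\lfloor s\alpha_i\rfloor$ times. Its size is at most $sN$, and $\bt(G_2)=\omega+O^*(1)$.

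\textit{The graph $G_3$.} The integer vector
\[
  y:=Q^{-1}\big(\bt(G_0)-\bt(G_*)-\bt(G_1)-\bt(G_2)\big)=n^{0.7}\one+O(n^{0.6})
\]
has positive coordinates for large $n$. Let $G_3$ be the forest with $y_T$ components of each type $T$. Now the tree counts of the union also agree exactly with those of $G_0$.

The graphs $G_*$ and $G_2$ leave at least $n^{0.8}$ rows and $n^{0.8}$ columns free, while $G_1$ and $G_3$ have $O(n^{0.7})$ vertices. So the union fits into size $n$.

Finally, permute the rows and columns uniformly at random. Apply Lemma \ref{l:whitney} conditionally on $G_0$. It shows that any $k$ cells have the same joint distribution as in a randomly permuted $G_0$, that is, as in $G(n)$. This proves 1).

On the event \eqref{good}, the colouring has $G_*$ as an $m\times m$ submatrix. A permutation $\pi$ of $[n]$ has at most $2(n-m)$ cells outside this submatrix. Its cells inside can be completed to a permutation of the submatrix by adding at most $n-m$ cells. By Lemma \ref{l:graph}, for large $n$,
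\[
  \red(\pi)\le3\eta m+L\blank(\pi)+(L+2)(n-m)\le4\eta n+L\blank(\pi).
\]
Since $L\le Cd^{\beta_k}$, replacing $\eta$ by $\eta/4$ proves 2).
\end{proof}

This completes the proof of Theorem \ref{t:main}.

\section{Examples}\label{s:ex}

Theorem \ref{t:main} states that $n\,g(1/n)-V_k(n)\sim\Lambda_n/\beta_k$, where
\[
  \Lambda_n:=n\,g(1/n)\,\eps_n\log(1/\eps_n).
\]
For $k=2,3,4,5,6,7,\dots$ the coefficient $1/\beta_k$ equals $2,2,\frac12,\frac12,\frac13,\frac13,\dots$. The table gives $\eps(t)$ and $\Lambda_n$ up to asymptotic equivalence.

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Distribution $\PP$ & $\eps(t)$ & $\Lambda_n$\\
\hline
$\mathcal N(0,1)$ & $1/(2t)$ & $n\log\log n/\sqrt{2\log n}$\\
$\mathrm{Exp}(1)$ & $1/t$ & $n\log\log n$\\
$\mathrm{Gumbel}(0,1)$ & $1/t$ & $n\log\log n$\\
$\mathrm{Laplace}(0,1)$ & $1/t$ & $n\log\log n$\\
Weibull, $\P(X>r)=e^{-r^\alpha}$ & $1/(\alpha t)$ & $\alpha^{-1}n(\log n)^{1/\alpha-1}\log\log n$\\
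Standard lognormal & $1/\sqrt{2t}$ & $n\,g(1/n)\log\log n/\sqrt{8\log n}$\\
\hline
\end{tabular}
\end{center}

The Poisson distribution, which also appears in \cite{LT}, is covered by Theorem \ref{t:first}. It is not covered by Theorem \ref{t:main}, since its quantile function is a step function.

\end{document}
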